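\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Fl}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Small fixed and proportional transaction costs\\ can compound when options are traded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an investor who trades one stock there is a single balance, $\eps^3=\lambda^4$, between a small fixed cost $\eps$ and a small proportional cost $\lambda$. We prove that options change this picture. We consider a Black--Scholes market whose traded claims are just enough to match the Greeks of the Merton wealth up to order $n$. We assume growth conditions on the claims, a smooth utility with relative risk aversion bounded above and below, and that the Merton wealth is not a buy and hold portfolio. For every small concave fee schedule we find the order of the loss in value. With fixed and proportional cost there are $n$ balances. Between the first and the last, the loss is of strictly larger order than the sum of the losses caused by each cost alone. When $\eps=o(\lambda)$ we identify the leading term as the average value of a degenerate ergodic control problem. For one stock and one option the balances are $\eps^5=\lambda^6$ and $\eps^7=\lambda^{10}$, and between them the loss is asymptotic to an explicit multiple of $\eps^{1/4}\lambda^{1/2}$.
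\end{abstract}

\section{Introduction.}

Alcala and Fahim \cite{AF} asked how a small \emph{fixed} cost $\eps$ and a small \emph{proportional} cost $\lambda$ act together in the portfolio problem of Merton \cite{Merton}. For a single stock, their heuristic argument sets a loss of order $\eps^{1/2}$ against a loss of order $\lambda^{2/3}$ and finds one balance, $\eps^3=\lambda^4$. Away from this balance one of the costs can be ignored. We show that when options are traded there is instead a whole range of exponents in which neither cost can be ignored. In this range the costs \emph{compound}: the joint loss, divided by the sum of the two separate losses, tends to infinity.

The order $\lambda^{2/3}$ was proved by Shreve and Soner \cite{SS} and by Jane\v{c}ek and Shreve \cite{JS}. Rogers \cite{Rogers} and Goodman and Ostrov \cite{GO1} explain it as a compromise between \emph{trading cost} and \emph{opportunity cost}. Its coefficient is the average value of an ergodic control problem \cite{ST,PST}. For a fixed cost, the corresponding theorem is due to Altarovici, Muhle-Karbe and Soner \cite{AMS}. With both costs, the ergodic problem is derived formally in \cite{ARS}, and Cai, Rosenbaum and Tankov \cite{CRT1,CRT2} prove lower bounds and study feedback strategies for the associated tracking problem. In these works the deviation from the target lives on a single scale.

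Options are redundant in the Black--Scholes model, so some deviations carry no opportunity cost. The work closest to ours is that of Goodman and Ostrov \cite{GO2}. For one stock, one option and proportional cost only, they find by a formal expansion that the portfolio should stay near a ``magic point'', where both delta and gamma are matched, and that the loss drops to order $\lambda^{6/7}$. The error of delta-gamma hedging on a time grid, which is what matters for a fixed cost alone, is studied in \cite{BW,GM}. Our subject is what happens between these two extremes.

We allow any number of stocks, and claims that match the Greeks of the idealized wealth up to order $n$. The assumptions are (A1)--(A3) below. They hold, for example, for power or logarithmic utility with Merton proportion different from $0$ and $1$, one stock, and $n-1$ calls with distinct strikes and a common maturity beyond twice the investment horizon. Under these assumptions, Theorem \ref{main} gives the order of the loss for every small concave fee schedule. It also gives the exact leading term under a further condition on the fee, which for fixed and proportional cost reads $\eps=o(\lambda)$. Theorem \ref{balances} deduces that the loss has the order of
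\begin{equation}\label{ellk}
\max_{0\le k\le n}\ell_k,\qquad \ell_k=\Bigl(\eps^{\,n-k}\,\lambda^{2^{k+1}-2}\Bigr)^{1/(2^{k+1}-1+n-k)}.
\end{equation}
For $n=1$ this is $\max(\eps^{1/2},\lambda^{2/3})$, as predicted in \cite{AF}. For $n=2$ it is
\[
\eps^{2/3}\ \text{ if }\eps\ge\lambda^{6/5},\qquad
\eps^{1/4}\lambda^{1/2}\ \text{ if }\lambda^{10/7}\le\eps\le\lambda^{6/5},\qquad
\lambda^{6/7}\ \text{ if }\eps\le\lambda^{10/7}.
\]
At $\eps=\lambda^{9/7}$, for instance, each cost alone causes a loss of order $\lambda^{24/28}$, while together they cause a loss of order $\lambda^{23/28}$. For one stock and one option, Theorem \ref{explicit} gives the coefficient of $\eps^{1/4}\lambda^{1/2}$ in closed form.

The costs compound because the error in each Greek is the volatility of the error in the previous one. A fixed cost alone is met by keeping gamma very accurate, so that delta seldom needs correcting. A proportional cost alone is met by letting gamma wander and correcting delta very often. Each remedy is expensive under the other cost.

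Section \ref{General} treats a general fee, first heuristically and then rigorously. The proofs are probabilistic and need no regularity of the value function or of the hold region. Section \ref{Both} specializes to fixed and proportional cost.

\section{Small transaction cost with traded options.}\label{General}

\subsection{Idealized no transaction cost problem}

All amounts, including fees, are discounted. The filtration is generated by a $d$-dimensional process $W$, which is a Brownian motion under the risk neutral measure $\Q$. The physical measure is given by $d\PP/d\Q=\exp(\kappa\cdot W_T-|\kappa|^2T/2)$, with $\kappa\ne0$. \emph{The expectation $E$ and the norms $\|\cdot\|_p$ always refer to $\Q$.} The investor trades cash and $m$ risky assets, stocks or European claims. Their prices are $P(t,W_t)$, where $P:[0,T]\times\RR^d\to\RR^m$ is smooth and solves the heat equation $\partial_tP+\frac12\Delta P=0$. We call a function of $(t,x)$ \emph{tame} if it is bounded by $Ce^{C|x|}$.

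\begin{itemize}
\item[(A1)] The utility $U$ is smooth on $(0,\infty)$, with $U'>0>U''$. As a function of $\log z$, the relative risk aversion $-zU''/U'$ is bounded away from zero and is bounded together with all its derivatives.
\end{itemize}

Let $z_0>0$ be the initial wealth. Without cost, the optimal terminal wealth is determined by $U'(Z_T^*)=y\,d\Q/d\PP$ and $EZ_T^*=z_0$, and the value is $f^0=E^{\PP}U(Z^*_T)$. Put
\[
Z_t^*=v(t,W_t)=E[Z^*_T|\Fl_t],\qquad R_t=R(t,W_t)=E\bigl[-U'(Z_T^*)/U''(Z^*_T)\,\big|\,\Fl_t\bigr].
\]
By (A1), all derivatives of $\log v(T,\cdot)$ and $\log R(T,\cdot)$ are bounded. Hence $v$ and $R$ are smooth solutions of the heat equation, the functions $v^{\pm1}$, $R^{\pm1}$ and $\nabla^jv$ are tame, and $\nabla R/R$ is bounded and Lipschitz.

For a portfolio $\theta\in\RR^m$, the errors in the Greeks are the symmetric tensors
\[
\xi_j=\nabla^j(\theta\cdot P-v)(t,x),\qquad \xi=(\xi_1,\dots,\xi_n).
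\]
Let $G(t,x)$ be the linear map $\theta\mapsto(\theta\cdot\nabla P,\dots,\theta\cdot\nabla^nP)$ into the space of $n$-tuples of symmetric tensors. The \emph{volume} of a trade $\theta$ is $|\theta|_{t,x}=\sum_iw_i(t,x)|\theta^i|$, with positive continuous weights. The choice $w_i=P^i$ gives the dollar volume. If $G$ is bijective, then
\begin{equation}\label{closure}
\xi_{n+1}=a(t,x)+b(t,x)\xi,\qquad b=\nabla^{n+1}P\circ G^{-1},\quad a=b(\nabla v,\dots,\nabla^nv)-\nabla^{n+1}v,
\end{equation}
and changing the Greeks by $\xi$ takes a trade of volume $N_{t,x}(\xi)=|G^{-1}\xi|_{t,x}$. Let $\Gamma(t,x)=\sup_{|\xi|\le1}N_{t,x}(\xi)$.

\begin{itemize}
\item[(A2)] $G(t,x)$ is bijective for all $(t,x)$, $b$ is tame, and $\Gamma^*=\sup_{t\le T}\Gamma(t,W_t)$ belongs to $L^q$ for some $q>1$.
\item[(A3)] $v(T,\cdot)$ is not of the form $\theta\cdot P(T,\cdot)+\text{constant}$.
\end{itemize}

Under (A2), $a$ is tame. Under (A3), $a(T,\cdot)\not\equiv0$. Otherwise the portfolio $\theta^\circ(x)$ for which $\xi=0$ would satisfy $\theta^\circ\cdot\nabla^jP=\nabla^jv$ at time $T$ for all $1\le j\le n+1$. Differentiating the first $n$ identities gives $G\,\partial_i\theta^\circ=0$. So $\theta^\circ$ would be constant, and the case $j=1$ would contradict (A3).

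\medskip\noindent\emph{Calls.} Let $d=1$ and use the dollar volume. Take the stock $S=S_0e^{\sigma x-\sigma^2t/2}$ and $n-1$ calls with distinct strikes and maturity $T'>2T$. Write $t'=T'-t$ and $u=\theta\cdot P$. The operator $\partial^2-\sigma\partial$ kills $S$ and maps the $i$th call to a positive multiple $g_i$ of the heat kernel $t'^{-1/2}e^{-(x-k_i)^2/2t'}$, with distinct $k_i$. Thus
\[
(\partial+x/t')^l(\partial^2-\sigma\partial)u=\sum_i(k_i/t')^l\theta^ig_i,\qquad l=0,1,\dots
\]
The equations with $l\le n-2$ form a Vandermonde system. They express $\theta^ig_i$ through $u_x,\dots,\partial^nu$, with coefficients polynomial in $x$, and $u_x$ then determines the stock position. The equation with $l=n-1$ shows that $b$ is polynomial in $x$. Also $\Gamma\le C\exp\bigl(C|x|+\frac{x^2}{2(T'-T)}\bigr)$. Since $E\exp(h\sup_{t\le T}W_t^2)<\infty$ for $h<1/(2T)$, (A2) holds. For power or logarithmic utility, $v(T,\cdot)$ is a multiple of $S^\pi$, where $\pi$ is the Merton proportion. Applying $\partial^2-\sigma\partial$ shows that (A3) holds if $\pi\ne0,1$.

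\medskip\noindent\emph{Several stocks.} Take $d$ stocks with an invertible volatility matrix, and the claims $\prod_i(S^i_T)^{\alpha_i}$ for all multi-indices with $1\le|\alpha|\le n$. Then $G$ is a constant matrix times $\mathrm{diag}(P)$. This matrix is invertible, because polynomials of degree at most $n$ interpolate uniquely on $\{|\alpha|\le n\}$. With the dollar volume, $b$ and $\Gamma$ are constant, so (A2) holds.

\subsection{Heuristic analysis of small transaction cost.}

A trade of volume $x$ costs $c(x)$. We call $c$ a \emph{fee schedule} if $c(0)=0$, $c$ is positive and nondecreasing on $(0,\infty)$, and $c(x)/x$ is nonincreasing. This covers concave fees and minimum commissions. Such a function is subadditive, is continuous on $(0,\infty)$, and satisfies
\begin{equation}\label{fee}
\min(1,k)\,c(x)\le c(kx)\le\max(1,k)\,c(x),\qquad k\ge0.
\end{equation}

A strategy is an adapted, right-continuous, piecewise constant process $\theta$ with finitely many jumps and $\theta_{0-}=0$. Write $|\cdot|_t=|\cdot|_{t,W_t}$. The fees paid and the wealth are
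\[
\Phi_t=\sum_{s\le t}c(|\Delta\theta_s|_s),\qquad Z_t=Z^*_t+M_t-\Phi_t,\qquad\text{where } M_t=\int_0^t\xi_1\,dW.
\]
The strategy is admissible if $\theta_T=0$ and $Z_t>c(|\theta_t|_t)$ for all $t$. Its loss, in units of money, is
\begin{equation}\label{loss}
\Ls(c,\theta)=\frac{f^0-E^{\PP}U(Z_T)}{y}=E\,\frac{U(Z_T^*)-U(Z_T)}{U'(Z^*_T)}.
\end{equation}
Let $\Ls(c)$ be the infimum over admissible strategies.

Derivatives of $P$ and $v$ solve the heat equation. Between trades we therefore have, exactly,
\begin{equation}\label{chain}
d\xi_j=\xi_{j+1}\,dW,\qquad j=1,\dots,n.
\end{equation}
Suppose that $\xi_j$ is kept at size $\delta_j$ by a correction every $s_j$ units of time. Then \eqref{chain} suggests $\delta_j^2=s_j\delta_{j+1}^2$, while $\xi_{n+1}\simeq a$ has size one. The opportunity cost is $\delta_1^2$, and the trading cost of the $j$th Greek is $c(\delta_j)/s_j$. Giving all these costs a common value $\ell$ leads to
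\begin{equation}\label{scales}
\delta_1^2=\ell,\qquad c(\delta_j)=\ell s_j,\qquad \delta_j^2=s_j\delta_{j+1}^2\quad(1\le j\le n),\qquad\delta_{n+1}=1.
\end{equation}

\begin{lemma}\label{lscales}
The system \eqref{scales} has a unique positive solution. If $c(1)<1$, then $\delta_1\le\dots\le\delta_n\le1$, $s_1\le\dots\le s_n=\delta_n^2$, and
\[
\ell\le c(1)^{n/(n+1)},\qquad c(1)\le\delta_n\ell,\qquad \delta_n^{2^{n+1}-2}\le\ell.
\]
\end{lemma}

\begin{proof}
We have $\delta_{j+1}=g_\ell(\delta_j)$, where $g_\ell(\delta)=\delta\sqrt{\ell/c(\delta)}$ is continuous and strictly increasing in $\ell$ and in $\delta$. So the $n$th iterate $g_\ell^n(\sqrt\ell)$ increases from $0$ to $\infty$ with $\ell$, and the sequence $\delta_j$ is monotone. If $\ell\ge1$, then $\delta_n\ge1$, so $1\ge g_\ell(1)$ and $c(1)\ge1$. Hence $c(1)<1$ forces $\ell<1$, and the $\delta_j$ increase. Then $\ell=s_1\cdots s_n\le(c(1)/\ell)^n$. Finally,
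\[
\ell\delta_j/\delta_{j+1}^2=c(\delta_j)/\delta_j\ge c(\delta_n)/\delta_n=\ell\delta_n\ge c(1),
\]
and $\delta_j\ge\delta_n\delta_{j+1}^2$ gives $\delta_1\ge\delta_n^{2^n-1}$.
\end{proof}

To find the coefficient of $\ell$ we freeze the slow variables $(t,x)$. A \emph{chain} with \emph{input} $X_{n+1}$ is an adapted c\`adl\`ag process $X=(X_1,\dots,X_n)$, with values in the same space as $\xi$ and finitely many jumps, such that $dX_j=X_{j+1}dW$ between jumps. Its cost on $[0,H]$, and the optimal cost per unit time, are
\begin{align}
F(X)&=\int_0^H\frac{|X_1(s)|^2}{2R(t,x)}\,ds+\sum_{0\le s\le H}c\bigl(N_{t,x}(\Delta X(s))\bigr),\label{cost}\\
\Lambda(t,x)&=\inf\bigl\{EF(X)/H:\ H>0,\ X_{n+1}\equiv a(t,x),\ X(0-)=X(H)=0\bigr\}.\label{cell}
\end{align}
A chain in \eqref{cell} can be repeated, so $H$ may be taken as large as we like.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $\ell$ and $\delta_n$ solve \eqref{scales}.
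\begin{itemize}
\item[(i)] There is a constant $C$, independent of $c$, such that $\ell/C\le\Ls(c)\le C\ell$ for every fee schedule with $c(1)\le1/C$.
\item[(ii)] If $c(1)\to0$ and $c(\delta_n)/c(1)\to0$, then
\[
\Ls(c)=(1+o(1))\,E\int_0^T\Lambda(t,W_t)\,dt.
\]
\end{itemize}
\end{theorem}

The rest of this section is the proof. It suffices to argue along an arbitrary sequence of fees with $c(1)\to0$, and ``for small $c$'' means far enough along this sequence. Constants never depend on $c$.

\subsection{Trading cost and opportunity cost.}

We first compare the loss with a quadratic functional. The use of the risk tolerance $R$ in second order expansions comes from \cite{KS}; see \cite{KM} for transaction costs. Put $\zeta_t=M_t\nabla R/R$. By It\^o's formula,
\begin{equation}\label{ito}
\frac{M_t^2}{2R_t}-\int_0^t\frac{|\xi_1-\zeta|^2}{2R}\,ds\quad\text{is a local martingale.}
\end{equation}
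For $r>0$ let $\tau=T\wedge\inf\{t:|W_t|\ge r\text{ or }|M_t|\ge\ell^{1/4}\}$.

\begin{lemma}\label{lower}
For small $c$, every admissible strategy satisfies
\[
\Ls(c,\theta)\ge(1-C_r\ell^{1/4})\,E\Bigl[\Phi_\tau+\frac{M_\tau^2}{2R_\tau}\Bigr]=(1-C_r\ell^{1/4})\,E\Bigl[\Phi_\tau+\int_0^\tau\frac{|\xi_1-\zeta|^2}{2R}\,dt\Bigr].
\]
In particular,
\begin{equation}\label{apriori}
E\Bigl[\Phi_\tau+\int_0^\tau|\xi_1|^2dt+\sup_{t\le\tau}M_t^2\Bigr]\le C_r\Ls(c,\theta).
\end{equation}
\end{lemma}

\begin{proof}
Let $V(p)=\sup_z(U(z)-pz)$, $\Pi=U'(Z_T^*)$ and $\chi=-M_\tau/R_\tau$. Then $|\chi|\le C_r\ell^{1/4}$, and
\[
U(Z_T)\le V((1+\chi)\Pi)+(1+\chi)\Pi Z_T,\qquad U(Z^*_T)=V(\Pi)+\Pi Z_T^*.
\]
We have $V'(\Pi)=-Z_T^*$ and $\Pi V''(\Pi)=R_T$. By (A1), $\log V''(p)$ is Lipschitz in $\log p$. Taylor's formula gives
\[
\frac{U(Z_T^*)-U(Z_T)}{\Pi}\ge(1+\chi)(Z_T^*-Z_T)-\tfrac12(1+C|\chi|)\chi^2R_T.
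\]
Since $Z+\Phi$ is a positive local martingale, $Z$ is a supermartingale. Thus $E[Z^*_T-Z_T|\Fl_\tau]\ge\Phi_\tau-M_\tau$. Conditioning on $\Fl_\tau$ and using $EM_\tau=0$ proves the inequality. The rest follows from \eqref{ito}, It\^o's isometry and Doob's inequality.
\end{proof}

\begin{lemma}\label{upper}
Suppose that for each $c$ a strategy, not necessarily admissible, is given before a stopping time $\rho$. Let $\hat\Phi=\sup\{\Phi_t+c(|\theta_t|_t):t<\rho,\ t\le T\}$. Assume that, for all $p<\infty$ and some $q'>1$,
\[
\Q(\rho\le T)=O(\ell^2),\qquad\Bigl\|\sup_{t\le\rho\wedge T}|M_t|\Bigr\|_p=O(\sqrt\ell),\qquad\|\hat\Phi\|_{q'}=O(\ell).
\]
Then $\Ls(c)\le E\bigl[\hat\Phi+\int_0^{\rho\wedge T}|\xi_1-\zeta|^2/(2R)\,dt\bigr]+o(\ell)$.
\end{lemma}

\begin{proof}
Let $\rho'=\rho\wedge\inf\{t:|M_t|+\Phi_t+c(|\theta_t|_t)\ge Z_t^*/2\}$. Follow the strategy strictly before $\rho'\wedge T$, and liquidate at that time. Taking left limits shows that the liquidation value never falls below $\min_tZ_t^*/2$, so this is admissible.

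The variable $1/\min_tZ^*_t$ has all moments. The inequalities of Markov and H\"older therefore give $\Q(\rho'\le T)=O(\ell^{q''})$ for some $q''>1$. By (A1), the integrand in \eqref{loss} is bounded above by a fixed variable with all moments. So the event $\{\rho'\le T\}$ contributes at most $o(\ell)$.

On $\{\rho'>T\}$ we have $Z_T=Z_T^*+M_T-\Phi'$, with $0\le\Phi'\le\hat\Phi$ and $|M_T|+\Phi'\le Z_T^*/2$. By Taylor's formula the integrand is at most
\[
\hat\Phi-M_T+\frac{M_T^2}{2R_T}+C\frac{|M_T|^3}{(Z^*_T)^2}+C\hat\Phi\min\Bigl(1,\frac{|M_T|+\hat\Phi}{Z_T^*}\Bigr).
\]
By H\"older's inequality the last two terms contribute $o(\ell)$, and so does $E[-M_T;\rho'>T]=E[M_{\rho\wedge T};\rho'\le T]$. Conclude with \eqref{ito} and Fatou's lemma.
\end{proof}

\subsection{The size of the errors in the Greeks.}

The scales \eqref{scales} are attained by trading on $n$ time grids. Given an input and $L\ge1$, the \emph{calendar chain} starts at zero. For each $j$, it sets $X_j$ to zero at the positive multiples of $Ls_j$, without changing the other components.

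\begin{lemma}\label{calendar}
Let $p\ge2$, and suppose that $\|X_{n+1}(t)\|_p\le A$ for all $t$. With $A'=C_pAL^{n/2}$, the calendar chain satisfies
\[
\|X_j(t\pm)\|_p\le A'\delta_j,\qquad\Bigl\|\sup_{t\le H}|X(t)|\Bigr\|_p\le A'\sqrt H,\qquad\sum_{t\le H}c(k|\Delta X(t)|)\le\frac{H\ell}{L}(n+k\Theta)
\]
for all $k\ge0$, where the random variable $\Theta$ does not depend on $k$ and $\|\Theta\|_p\le A'$.
\end{lemma}

\begin{proof}
$X_j(t)$ is the integral of $X_{j+1}dW$ over an interval of length at most $Ls_j$. Since $\sqrt{s_j}\,\delta_{j+1}=\delta_j$, the Burkholder--Davis--Gundy (BDG) inequality gives the first bound by downward induction. The second follows from $\sup_t|X_j(t)|\le2\sup_t|\int_0^tX_{j+1}dW|$. Finally, $X_j$ is reset at most $H/(Ls_j)$ times. By \eqref{fee}, each reset costs at most $\ell s_j(1+k|X_j(t-)|/\delta_j)$.
\end{proof}

We take $L=1$ unless we say otherwise. For an input bounded by $Ch$, with $h$ small, the \emph{slow} calendar chain has $L=h^{-1/n}$. Its components have size $O(\sqrt h\,\delta_j)$ and its fees are $O(h^{1/n}H\ell)$. Sums of chains are chains, and $c$ is subadditive. So adding a slow calendar chain changes an input by $O(h)$ at a relatively small cost.

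This has two consequences. First, using a long calendar chain in \eqref{cell}, closed by a jump to zero, we obtain
\begin{equation}\label{dominate}
\Lambda\le C\ell\,(1+|a|^2/R+\Gamma|a|).
\end{equation}
Along $W$, the bracket has an integrable supremum. Second, \emph{the functions $\Lambda/\ell$ are equicontinuous on compact sets}. To see this, repeat many times a nearly optimal chain for $(t,x)$, add the slow calendar chain with input $a(t',x')-a(t,x)$, and close with a jump to zero. The changes in $R$ and $N$ multiply the cost by a factor close to one, by \eqref{fee}.

The next lemma shows that no strategy beats these scales. Sets of pairs $(t,\omega)$ are measured with $dt\otimes\Q$. Put
\[
\mathcal A_j(k)=\{t<\tau,\ |\xi_j(t)|\ge k\delta_j(1+|\theta_t|)\}.
\]

\begin{lemma}\label{descent}
Fix $r,A,\mu>0$. There is a positive function $\psi$, with $\psi(k)\to\infty$ as $k\to\infty$, such that the following holds for each $k>0$ and small $c$. If $E\Phi_\tau\le A\ell$ and $\mathcal A_j(k)$ has measure at least $\mu$ for some $j\le n+1$, then $E\int_0^\tau|\xi_1|^2dt\ge\psi(k)\ell$.
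\end{lemma}

\begin{proof}
For $j=1$ the bound is $\mu k^2\ell$. It is therefore enough to pass from $j=i+1$ to $i$, with a new measure $\mu'>0$ depending only on $\mu$, and a new level $k'>0$ that tends to infinity with $k$. Let $s=\vartheta s_i$, with $\vartheta\in(0,1)$ to be chosen.

\emph{Without trades.} Let $(t,\omega)\in\mathcal A_{i+1}(k)$, with $t+s\le T$. Put $u=\nabla^i(\theta_t\cdot P-v)$, with $\theta_t$ frozen. Taylor's formula in $\sqrt s$ and the heat equation give, for $|z|\le1$,
\begin{equation}\label{hermite}
u(t+s,W_t+\sqrt s\,z)=\sum_{|\alpha|\le n}s^{|\alpha|/2}\partial^\alpha u(t,W_t)\frac{He_\alpha(z)}{\alpha!}+O\bigl(s^{(n+1)/2}(1+|\theta_t|)\bigr),
\end{equation}
where $He_\alpha$ are the Hermite polynomials. The coefficients with $|\alpha|=1$ have norm
\[
\sqrt s\,|\xi_{i+1}(t)|\ge k\sqrt\vartheta\,\delta_i(1+|\theta_t|).
\]
Since $\delta_{i+1}^2=s_{i+1}\cdots s_n\ge s_i^{n-1}$, the remainder is smaller than this by a factor $O(\sqrt{s_i})=o(1)$. By compactness there is $\pi_0=\pi_0(n,d)\in(0,1)$ with the following property. A polynomial of degree at most $n$, whose Hermite coefficients have norm one, exceeds $2\pi_0$ in norm on a subset of the unit ball of Gaussian measure at least $\pi_0$. So, with conditional probability at least $\pi_0$ given $\Fl_t$,
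\begin{equation}\label{anti}
|u(t+s,W_{t+s})|\ge\pi_0k\sqrt\vartheta\,\delta_i(1+|\theta_t|).
\end{equation}

\emph{The effect of trades.} We have
\[
E\int_0^T(\Phi_{(t+s)\wedge\tau}-\Phi_{t\wedge\tau})\,dt\le sA\ell=A\vartheta c(\delta_i).
\]
Hence the pairs with $t<\tau$, apart from a set of measure at most $s+A\vartheta^{1/4}$, satisfy $t+s<\tau$ and $\Phi_{t+s}-\Phi_t\le\vartheta^{3/4}c(\delta_i)$. By \eqref{fee}, the volume traded in $(t,t+s]$ is then at most $\vartheta^{3/4}\delta_i$. Therefore
\[
|\theta_{t+s}-\theta_t|+|\xi_i(t+s)-u(t+s,W_{t+s})|\le C_r\vartheta^{3/4}\delta_i.
\]
Choose $\vartheta$, depending on $k$ only through $\min(k,1)$, so that $A\vartheta^{1/4}\le\pi_0\mu/4$ and $C_r\vartheta^{1/4}\le\pi_0\min(k,1)/2$. If \eqref{anti} also holds, then $(t+s,\omega)\in\mathcal A_i(k')$ with $k'=\pi_0k\sqrt\vartheta/4$. For small $c$, these pairs have measure at least $\pi_0(\mu-s)-s-\pi_0\mu/4\ge\pi_0\mu/2$.
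\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(i)]
Choose a closed ball $\mathcal N\subset(0,T)\times\RR^d$ on which $a\ne0$, and $r$ such that $|x|<r$ on $\mathcal N$. On $\mathcal N$ the linear map $(\theta,h)\mapsto(\nabla^j(\theta\cdot P-hv))_{1\le j\le n+1}$ is injective, by \eqref{closure}. So $\max_{j\le n+1}|\xi_j|\ge k(1+|\theta|)$ there, for some $k>0$.

We may assume $\Ls(c,\theta)\le\ell$. By \eqref{apriori}, $\Q(|M_\tau|\ge\ell^{1/4})\to0$, so the measure of $\{t<\tau,\ (t,W_t)\in\mathcal N\}$ is bounded below. Since $\delta_j\le1$, this set is covered by $\mathcal A_1(k),\dots,\mathcal A_{n+1}(k)$. Lemma \ref{descent} and \eqref{apriori} give $C_r\Ls(c,\theta)\ge\psi(k)\ell$.
\end{proof}

\begin{lemma}\label{tight}
Fix $r$ and $A$. There are numbers $\mu(K)$, tending to $0$ as $K\to\infty$, such that the following holds for each $K$ and small $c$.
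\begin{itemize}
\item[(a)] If $\Ls(c,\theta)\le A\ell$, then $\{t<\tau,\ |\xi(t)|+|\zeta_t|>\frac12\sqrt K\delta_n\}$ has measure at most $\mu(K)$.
\item[(b)] Let $|x|\le r$ and $H'\ge1$. If a chain on $[0,H']$ with constant input $a(t,x)$ has $EF(X)\le AH'\ell$, then $\{|X|>\sqrt K\delta_n\}$ has measure at most $\mu(K)H'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{apriori} and Lemma \ref{descent}, the sets $\mathcal A_j(k)$ have small measure when $k$ is large. Outside them $|\xi|\le nk\delta_n(1+|\theta|)$. Also $1+|\theta|\le C_r(1+|\xi|)$ by (A2). Thus $|\xi|\le2nkC_r\delta_n$ for small $c$. For $\zeta$, use $E\sup_{t\le\tau}|\zeta_t|^2\le C\ell\le C\delta_n^2$.

(b) Repeat the proof of Lemma \ref{descent}, with $1+|\theta|$ replaced by $1$, $\tau$ by $H'$, and $dt$ by $dt/H'$. Without jumps, $X_i(t+s)$ is a polynomial in $(s,W_{t+s}-W_t)$ that solves the heat equation, so \eqref{hermite} holds with no remainder. For the same reason, a jump in $(t,t+s]$ changes $X_i(t+s)$ by at most $C|\Delta X|$, provided that $W$ oscillates by at most one on this interval. That fails with probability $o(1)$. The rest of the proof is unchanged, and shows that each set $\{|X_j|\ge k\delta_j\}$ has small normalized measure when $k$ is large.
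\end{proof}

\subsection{Asymptotic analysis.}

Fix $r>0$, $\beta>1$ and $K\ge1$, and put
\[
H=Ks_n=K\delta_n^2,\qquad\eta=\sqrt{c(\delta_n)/c(1)}.
\]
Then $H\ell=Kc(\delta_n)$ and $\sqrt{\delta_n}\le\eta\le1$. In part (ii) of the theorem, $\eta\to0$. We will take the limit in $c$ first, then let $K\to\infty$, then $\beta\to\infty$, and finally $r\to\infty$. Terms $o(\cdot)$ refer to the first limit.

The next lemma turns a piece of an arbitrary chain into a competitor in \eqref{cell} with good moment bounds. We use it for both inequalities.

\begin{lemma}\label{transfer}
Assume $\eta\to0$, and freeze $a,R,N$ at a point $(t,x)$ with $|x|\le r$. Let $X$ be a chain defined before a stopping time $\varsigma>0$, with deterministic $X(0)$ and $|X(0)|\le\sqrt K\delta_n$. Suppose that $|X_{n+1}-a|\le C_r\eta$ whenever $|X|\le\eta$. Let $F$ be the cost of $X$ on $(0,H]\cap(0,\varsigma)$, and let $\mathcal B=\{\varsigma\le H\}\cup\{|X(H)|>\sqrt K\delta_n\}$. Then for small $c$ there is a chain $Y$ with input $a$ and $Y(0-)=Y(H)=0$ such that
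\begin{equation}\label{tr}
EF(Y)\le EF+C_rH\ell\Bigl(\frac1{\sqrt K}+\frac1{\log\beta}+\beta\,\Q(\mathcal B)\Bigr)+o(H\ell).
\end{equation}
Moreover $\|F(Y)\|_p\le C_{p,r}\beta H\ell$ and $\Q(\sup|Y|>2\eta)=O(\delta_n^p)$ for every $p$. All bounds are uniform in $X$, $\varsigma$, $t$ and $x$.
\end{lemma}

\begin{proof}
The calendar chain with input $a$, closed at time $H$, has expected cost at most $AH\ell$, with $A$ depending only on $r$. It satisfies the last two bounds, by Lemma \ref{calendar} and because $\delta_n/\eta\le\sqrt{\delta_n}$. So we may assume $EF\le AH\ell$. Then $\int_1^\beta\Q(F\ge\beta'H\ell)\,d\beta'\le A$, and there is $\beta'\in[1,\beta]$ with
\begin{equation}\label{pigeon}
\beta'\,\Q(F\ge\beta'H\ell)\le A/\log\beta.
\end{equation}
Let $\rho$ be the first of three times: $\varsigma$, the time at which the accumulated cost of $X$ reaches $\beta'H\ell$, and the time at which $|X|$ reaches $\eta$.

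While the accumulated cost is below $\beta'H\ell$, the sum $J$ of the norms of the jumps satisfies
\[
c(J)\le C_r\beta'H\ell=C_r\beta'Kc(\delta_n).
\]
On the other hand, $c(\eta/4)\ge\eta c(1)/4=c(\delta_n)/(4\eta)$. So $J\le\eta/4$ for small $c$. Let $\widetilde M$ be the stochastic integral part of $X$, stopped at $\rho\wedge H$. Its integrand is bounded, so $\|\sup|\widetilde M|\|_p\le C_{p,r}\sqrt K\delta_n$. The third time can come strictly first, by time $H$, only if $\sup|\widetilde M|\ge\eta/2$. Thus
\begin{equation}\label{stop}
\Q(\rho\le H)\le\Q(\mathcal B)+\Q(F\ge\beta'H\ell)+o(1).
\end{equation}

Let $D$ be the slow calendar chain, with $h=\eta$, whose input is $a-X_{n+1}$ before $\rho$ and zero afterwards. The chain $Y$ jumps to $X(0)$ at time $0$ and equals $X+D$ before $\rho$. If $\rho\le H$, it jumps to zero at $\rho$ and continues as a calendar chain with input $a$. At time $H$ it jumps to zero. Its cost has four parts.
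\begin{enumerate}
\item The first jump costs at most $C_r\sqrt Kc(\delta_n)=C_rH\ell/\sqrt K$.
\item Before $\rho$, the cost of $X$ is at most $\min(F,\beta'H\ell)$. By Lemma \ref{calendar} and the Cauchy--Schwarz inequality, adding $D$ increases it by $o(H\ell)$ in every $L^p$.
\item The jump to zero at $\rho\wedge H$ costs at most
\[
C_rc(J)+C_rc(\delta_n)\bigl(\sqrt K+(\sup|\widetilde M|+\sup|D|)/\delta_n\bigr).
\]
The second term is at most $C_{p,r}H\ell/\sqrt K$ in $L^p$. The first is at most $C_r\beta'H\ell$. It can be omitted outside $\{\rho\le H\}\cup\mathcal B$, since there $|X(H)|\le\sqrt K\delta_n$.
\item On $\{\rho\le H\}$, the remaining cost is at most $C_{p,r}H\ell$ in $L^p$, conditionally on $\Fl_\rho$.
\end{enumerate}
Together with \eqref{pigeon} and \eqref{stop}, these give \eqref{tr} and the moment bound. Finally, $|X|\le\eta$ before $\rho$, and both calendar chains have suprema of size $O(\delta_n)$ in every $L^p$. This gives the bound on $\sup|Y|$.
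\end{proof}

We apply the lemma to windows $[t,t+H]$ conditionally on $\Fl_t$, that is, with the Brownian path up to time $t$ held fixed. Write
\[
\mathcal E=C_r\bigl(K^{-1/2}+1/\log\beta+\beta\mu(K)\bigr),
\]
where $C_r$ may be enlarged from line to line. This quantity vanishes in our order of limits.

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}]
\emph{Step 1: nearly optimal blocks.} This step is needed only for (ii). For $|x|\le r$, take a chain in \eqref{cell} on a horizon $H'\ge1$, with expected cost at most $H'(\Lambda+\eta\ell)$. Integrated over their starting time, the expected costs of its windows of length $H$ are at most $HH'(\Lambda+\eta\ell)$. By Lemma \ref{tight}(b), the windows that start or end with $|X|>\sqrt K\delta_n$ have measure at most $2\mu(K)H'$. Average \eqref{tr} over the windows that start with $|X|\le\sqrt K\delta_n$, and use $\Lambda\le C_r\ell$. For large $K$, one of them yields a chain $Y^{t,x}$ as in Lemma \ref{transfer} with
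\begin{equation}\label{block}
EF(Y^{t,x})\le H\Lambda(t,x)+(\mathcal E+o(1))H\ell.
\end{equation}

\emph{Step 2: the strategy.} Let $t_i=iH$. The block $[t_i,t_{i+1})$ is \emph{fine} if $|W_{t_i}|\le r$ and $t_{i+1}<T$, and \emph{coarse} otherwise. For (i), take $K=1$ and declare every block coarse. On each block we trade so that
\[
\xi=Y+D+(\zeta_{t_i},0,\dots,0),
\]
with $Y$ and $D$ as follows. On a fine block, choose $x_i$ within distance $\eta$ of $W_{t_i}$ from a finite subset of $\{|x|\le r\}$. Let $Y$ be $Y^{t_i,x_i}$, driven by the increments of $W$ after $t_i$, and let $D$ be the slow calendar chain with $h=\eta$ and input $\xi_{n+1}-a(t_i,x_i)$. On a coarse block, $Y=0$ and $D$ is the calendar chain with input $\xi_{n+1}$.

By \eqref{chain}, this amounts to copying the jumps of $Y$, cancelling $D_j$ on its grid, and, at $t_{i+1}$, cancelling $D$ and updating $\zeta$. These trades are possible because $G$ is bijective.

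Let $\rho$ be the first time at which $|\xi|\ge4\eta$, or $|W_t-W_{t_i}|\ge\eta$ in the current block. For the estimates, stop $M$ at $\rho$ and set the input of $D$ to zero afterwards. By \eqref{closure}, this input is bounded by $C_r\eta$ on fine blocks and by the tame function $|a|+4|b|$ on coarse blocks. So Lemma \ref{calendar} applies.

\emph{Step 3: estimates.} Lemmas \ref{calendar} and \ref{transfer} give $\|\int_0^T|Y_1+D_1|^2dt\|_p\le C_{p,r,\beta}\ell$. Since $|\zeta|\le C|M|$, the BDG and Gronwall inequalities give
\[
\bigl\|\sup|M|\bigr\|_p+\bigl\|\sup|\zeta|\bigr\|_p\le C_{p,r,\beta}\sqrt\ell.
\]
Within a block, $\|M_t-M_{t_i}\|_p=O(\sqrt{H\ell})$, and hence $\|\zeta_t-\zeta_{t_i}\|_p=o(\sqrt\ell)$.

If $\rho\le T$, then in some block $\sup|Y|>2\eta$, or one of $|D|$, $|\zeta_{t_i}|$, $|W-W_{t_i}|$ reaches $\eta$. Each of these events has probability $O(\delta_n^p)$ for every $p$, and there are $O(\delta_n^{-2})$ blocks. By Lemma \ref{lscales}, $\Q(\rho\le T)=O(\ell^2)$.

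Fix $q'\in(1,q)$. Using H\"older's inequality for the factor $\Gamma^*$, we obtain the following bounds in $L^{q'}$.
\begin{itemize}
\item The initial purchase and any liquidation before $\rho$ cost $O(c(1))=o(\ell)$, because $|\theta_t|_t\le\Gamma^*(4+\sum_{j\le n}|\nabla^jv|)$.
\item Cancelling $D$ and updating $\zeta$ costs at most $C_{r,\beta}c(\delta_n)$ at each $t_i$, and so at most $C_{r,\beta}\ell/K$ in total.
\item On a coarse block, the other fees and $\int|D_1|^2/(2R)\,dt$ are at most $CH\ell$, with $C$ independent of $r$, $\beta$ and $K$.
\item On a fine block, the other fees and $\int|Y_1+D_1|^2/(2R)\,dt$ add up to at most $(1+o(1))F(Y)+o(H\ell)$ before $\rho$. Here we use the uniform continuity of $R$ and $N$ on compact sets.
\end{itemize}
Lemma \ref{upper} now gives $\Ls(c)=O(\ell)$, which completes (i). In case (ii), it gives with \eqref{block}
\[
\Ls(c)\le\sum_iH\,E[\Lambda(t_i,x_i);\text{block $i$ is fine}]+\ell\Bigl(\mathcal E+\frac{C_{r,\beta}}K+C\,\Q\bigl(\sup|W|>r\bigr)^{1-1/q'}+o(1)\Bigr).
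\]
By equicontinuity, the sum is at most $E\int_0^T\Lambda\,dt+o(\ell)$. Taking the limits gives $\Ls(c)\le E\int_0^T\Lambda\,dt+o(\ell)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}(ii)]
Take admissible strategies with $\Ls(c,\theta)\le\Ls(c)+o(\ell)=O(\ell)$. Let
\[
\mathcal G_t=\{t<\tau,\ |\xi(t)|+|\zeta_t|\le\tfrac12\sqrt K\delta_n\}.
\]
On this event, freeze the coefficients at $(t,W_t)$ and put
\[
X(s)=\xi(t+s)-(\zeta_t,0,\dots,0),\qquad\varsigma=(\tau-t)\wedge\inf\{s:|W_{t+s}-W_t|\ge\eta\}.
\]
By \eqref{closure}, Lemma \ref{transfer} applies. Denote its cost and its event by $F^t$ and $\mathcal B^t$. By Lemma \ref{tight}(a),
\[
\int_0^T\Q(\mathcal G_t\cap\mathcal B^t)\,dt\le\mu(K)+o(1).
\]
To compare $F^t$ with the functional in Lemma \ref{lower}, use
\[
|\xi_1(t+s)-\zeta_t|^2\le(1+\eta)|\xi_1(t+s)-\zeta_{t+s}|^2+(1+\eta^{-1})|\zeta_{t+s}-\zeta_t|^2.
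\]
For $s\le H$, \eqref{apriori} and the Lipschitz bound on $\nabla R/R$ give
\[
\int_0^TE\bigl[|\zeta_{t+s}-\zeta_t|^2;\ \mathcal G_t,\ s<\varsigma\bigr]dt=O\bigl((H+\eta^2)\ell\bigr)=O(\eta^2\ell).
\]
Freezing $R$ and $N$ changes the costs by a factor $1+o(1)$. Hence Lemma \ref{lower} gives
\[
\int_0^TE[F^t;\mathcal G_t]\,dt\le H\bigl(\Ls(c)+o(\ell)\bigr).
\]
By \eqref{cell}, the left side of \eqref{tr} is at least $H\Lambda(t,W_t)$. Integrate \eqref{tr} over $\mathcal G_t$ and over $t$. On the rest of $\{t<\tau\}$, which has measure at most $\mu(K)$, use $\Lambda\le C_r\ell$. We obtain
\[
E\int_0^\tau\Lambda(t,W_t)\,dt\le\Ls(c)+(\mathcal E+o(1))\ell.
\]
Since $\Q(\tau<T)\le\Q(\sup|W|\ge r)+o(1)$, the bound \eqref{dominate} lets us replace $\tau$ by $T$ as $r\to\infty$. Thus $\Ls(c)=E\int_0^T\Lambda\,dt+o(\ell)$. By (i), this is the assertion.
\end{proof}

\section{Fixed and proportional transaction cost}\label{Both}

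Let $c(x)=\eps+\lambda x$ for $x>0$, and write $\Ls(\eps,\lambda)$ for the loss. Since $c(\delta_n)/c(1)\le\eps/\lambda+\delta_n$, Theorem \ref{main}(ii) applies when $\eps=o(\lambda)$. This includes all the balances found below. When $\lambda=O(\eps)$ we obtain only the order of the loss.

\subsection{The $n$ balances.}

Recall $\ell_k$ from \eqref{ellk}, with the convention $0^0=1$, and put
\[
\alpha_k=1+\frac{2^k-1}{(n-k+2)2^k-1},\qquad k=1,\dots,n.
\]
Then $\alpha_1<\dots<\alpha_n$, because $1/(\alpha_k-1)=n-k+2+(n-k+1)/(2^k-1)$. We write $\asymp$ for equality up to constant factors, and $A\ll B$ for $A/B\to0$.

\begin{theorem}\label{balances}
Assume (A1)--(A3). For $\eps,\lambda\ge0$ with $\eps+\lambda$ positive and small,
\[
\Ls(\eps,\lambda)\asymp\max_{0\le k\le n}\ell_k.
\]
As $\eps$ decreases, the maximizing index passes from $k-1$ to $k$ at $\eps=\lambda^{\alpha_k}$. If $n\ge2$, $\lambda\to0$ and $\lambda^{\alpha_n}\ll\eps\ll\lambda^{\alpha_1}$, then
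\[
\frac{\Ls(\eps,\lambda)}{\Ls(\eps,0)+\Ls(0,\lambda)}\longrightarrow\infty.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{main}(i), we only need the order of $\ell$. The equation $g_\ell^n(\sqrt\ell)=1$ shows that $\ell$ increases with $c$, and at most doubles when $c$ doubles. So we may use the fee $\max(\eps,\lambda x)$. Then $g_\ell=\min(g_F,g_P)$, where
\[
g_F(\delta)=\delta\sqrt{\ell/\eps},\qquad g_P(\delta)=\sqrt{\delta\ell/\lambda}.
\]
The equation $g_P^k\circ g_F^{n-k}(\sqrt\ell)=1$ reads $\ell\,(\ell/\eps)^{n-k}=(\lambda/\ell)^{2^{k+1}-2}$, and its solution is $\ell_k$. This settles the cases $\lambda=0$ and $\eps=0$. Otherwise, $g_\ell\le g_F$ and $g_\ell\le g_P$ give $\ell\ge\ell_k$ for every $k$. Since the $\delta_j$ increase, the minimum is attained first by $g_F$ and then by $g_P$. So equality holds for some $k$.

A direct computation shows that $\ell_k/\ell_{k-1}$ is a positive power of $\lambda^{\alpha_k}/\eps$. This locates the transitions. In the stated range it gives $\ell_1\gg\ell_0\asymp\Ls(\eps,0)$ and $\ell_{n-1}\gg\ell_n\asymp\Ls(0,\lambda)$.
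\end{proof}

In the $k$th regime, the proportional cost sets the scale of the $k$ highest Greeks and the fixed cost sets the scale of the others. Each balance hands one Greek from one cost to the other.

\subsection{One stock and one option.}

Let $d=1$ and $n=2$. Then $a$ is the error in the third derivative when delta and gamma are matched. Let $\nu(t,x)=N_{t,x}(0,1)$ be the volume of the delta neutral trade that changes $\xi_2$ by one. For a stock with volatility $\sigma$, an option with price $O(t,S)>0$, and the dollar volume,
\[
\nu=\frac{O+S|O_S|}{\sigma^2S^2|O_{SS}|}.
\]

We can guess $\Lambda$ by using equilibrium densities twice. For frozen $X_2$, reset $X_1$ to zero when $|X_1|=\gamma_1$. The triangular density of \cite{AF} gives the cost rate $\gamma_1^2/(12R)+\eps X_2^2/\gamma_1^2$. Its minimum is $A|X_2|$, where $A=\sqrt{\eps/(3R)}$. This acts as an opportunity cost for $X_2$. Keeping $X_2$ in $[-\gamma_2,\gamma_2]$, with the uniform density of \cite{GO1}, then costs $A\gamma_2/2+\lambda\nu a^2/(2\gamma_2)$. The optimal width and the optimal cost are
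\[
\gamma_2=|a|\sqrt{\lambda\nu/A},\qquad\Lambda^*=A\gamma_2=|a|(\lambda\nu)^{1/2}\Bigl(\frac{\eps}{3R}\Bigr)^{1/4}.
\]

\begin{theorem}\label{explicit}
Assume (A1)--(A3), with $d=1$ and $n=2$. If $\lambda\to0$ and $\lambda^{10/7}\ll\eps\ll\lambda^{6/5}$, then
\[
\Ls(\eps,\lambda)=(1+o(1))\,\eps^{1/4}\lambda^{1/2}\,E\int_0^T\frac{|a|\,\nu^{1/2}}{(3R)^{1/4}}(t,W_t)\,dt.
\]
\end{theorem}

\begin{proof}
Here $\ell\asymp\eps^{1/4}\lambda^{1/2}$, and $\Lambda=0$ where $a=0$. By Theorem \ref{main}(ii), \eqref{dominate} and dominated convergence, it suffices to prove $\Lambda/\Lambda^*\to1$ at a fixed point where $a\ne0$. We have $\Lambda^*\asymp\ell$ and $\gamma_2\asymp\lambda^{1/2}\eps^{-1/4}$. The assumptions on $\eps$ give
\begin{equation}\label{sep}
\sqrt\ell\ll\gamma_2\ll1,\qquad\frac{\eps}{\sqrt\ell}+\frac{\eps}{\gamma_2^2}\ll\ell,\qquad\lambda\sqrt\ell\ll\eps\ll\lambda\gamma_2.
\end{equation}

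\emph{A test function.} Fix $h\in(0,1)$, and put
\[
\bar X=\sqrt{X_2^2+h^2\gamma_2^2},\qquad\gamma_1(X_2)=(12R\eps\bar X^2)^{1/4},\qquad z=X_1/\gamma_1(X_2).
\]
Then $\gamma_1\ge\sqrt\ell/C_h$ everywhere, and $\gamma_1\le C\sqrt\ell$ for $|X_2|\le\gamma_2$. Let $\phi_1=\eps\bigl(1-(1-z^2)_+^2\bigr)$. This is the quartic corrector for a fixed cost \cite{AF,AMS}, with a variable width.

By the Hahn--Banach theorem there is $k\in\RR$ with $\nu|X_2+kX_1|\le N(X)$ for all $X$. Let $\phi_2$ be the even convex function with $\phi_2(0)=0$ and $\frac12a^2\phi_2''(x)=(\Lambda^*-A|x|)_+$. For $x\ge0$,
\[
\phi_2'(x)=\lambda\nu\bigl(1-(1-x/\gamma_2)_+^2\bigr).
\]
Thus $\phi(X)=\phi_1(X)+\phi_2(X_2+kX_1)$ satisfies
\begin{equation}\label{jumps}
|\phi(X')-\phi(X)|\le\eps+\lambda N(X'-X).
\end{equation}

Between jumps the chain has the generator $\mathcal D=\frac12X_2^2\partial_{11}+aX_2\partial_{12}+\frac12a^2\partial_{22}$. With $\chi=X_2^2/\bar X^2$,
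\[
I:=\frac{X_1^2}{2R}+\frac12X_2^2\partial_{11}\phi_1=
\begin{cases}A\bar X\bigl(\chi+3z^2(1-\chi)\bigr),&|z|<1,\\ 3A\bar Xz^2,&|z|>1.\end{cases}
\]
Since $\bar X(1-\chi)\le h\gamma_2$, it follows that
\[
I\ge\max\Bigl(A|X_2|-h\Lambda^*,\ \frac{X_1^2}{6R}\Bigr),\qquad\text{and}\qquad I\le A|X_2|+3h\Lambda^*\ \text{ for }|z|<1.
\]
Also $|\partial_{12}\phi_1|\le C\eps/(\gamma_1\bar X)$ and $|\partial_{22}\phi_1|\le C\eps/\bar X^2$. By \eqref{sep}, the other terms of $\mathcal D\phi_1$ are $o(\ell)$, uniformly in $X$. The contribution of $\phi_2$ to $\mathcal D\phi$ is
\[
(1+kX_2/a)^2\,(\Lambda^*-A|X_2+kX_1|)_+\ge0.
\]
By \eqref{sep}, it equals $\Lambda^*-A|X_2|+o(\ell)$ when $|X_1|\le C\sqrt\ell$ and $|X_2|\le\gamma_2$. If instead $X_1^2\ge6R\Lambda^*$ or $|X_2|\ge\gamma_2$, then already $I\ge(1-h)\Lambda^*$. Hence
\begin{align}
\mathcal D\phi+X_1^2/(2R)&\ge(1-h-o(1))\Lambda^*&&\text{almost everywhere},\label{sub}\\
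\mathcal D\phi+X_1^2/(2R)&\le(1+3h+o(1))\Lambda^*&&\text{in }\mathcal H=\{|X_1|<\gamma_1(X_2),\ |X_2|<\gamma_2\}.\label{super}
\end{align}

\emph{Lower bound.} Take a chain in \eqref{cell} with finite expected cost. The function $\phi$ has a locally Lipschitz gradient, so \eqref{sub} can be used in It\^o's formula after mollification. The stochastic integrand is bounded by a multiple of $1+|X_2|$. Since $\lambda>0$, the total size of the jumps is integrable, and so is $\sup|X_2|$. By the BDG inequality the stochastic integral has mean zero. From \eqref{jumps} and $X(0-)=X(H)$ we get $EF(X)\ge(1-h-o(1))H\Lambda^*$.

\emph{Upper bound.} Use $\mathcal H$ as the hold region. When $X_2$ reaches $\pm\gamma_2$, move to $(0,\pm(1-h)\gamma_2)$. At the rest of the boundary, move to $(0,X_2)$. By \eqref{sep}, a trade of the first kind costs $(1+o(1))\lambda\nu h\gamma_2$ and lowers $\phi$ by at least $(1-h^2-o(1))\lambda\nu h\gamma_2$. A trade of the second kind costs $(1+o(1))\eps$ and lowers $\phi$ by $(1+o(1))\eps$. The state stays bounded, so It\^o's formula shows that the expected number of trades in finite time is finite. Together with \eqref{super}, it bounds the long run cost per unit time by $(1+3h+o(1))\Lambda^*/(1-h^2)$. The closing jump to zero is negligible as $H\to\infty$.

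Letting $h\to0$ completes the proof.
\end{proof}

The nearly optimal rule for the frozen problem thus treats the two Greeks differently. Delta is returned all the way to its target, as under a pure fixed cost, while gamma is moved only slightly inside its band, as under a pure proportional cost. The width of the delta band grows like the square root of the current gamma error, and this link produces the product $\eps^{1/4}\lambda^{1/2}$.

\end{document}
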